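# How Much of a Latent Tree Can a Tree Representation Explain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation Explanation bounds the total correlation of data from below by adding up contributions from layers of latent factors. We ask how close this bound can come when the data are generated by a symmetric binary latent tree and the representation is also a tree. For $n$ observed variables, the worst-case answer is a $\Theta(1/\log n)$ fraction. One layer of binary factors always attains this fraction. On some latent trees, no tree representation with a bounded number of states improves it by more than a constant factor, whatever its shape or depth. To guarantee a constant fraction, $(\log n)^{\Theta(1)}$ states per factor are necessary and, up to a vanishing additive error, sufficient. Overlapping structure removes the obstruction: one layer of binary factors explains at least one sixth of the total correlation, and $r$ layers explain all but a $6/(r+1)$ fraction.

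---

Ver Steeg and Galstyan [1] showed that a hierarchical representation yields a lower bound on total correlation, and they optimize this bound one layer at a time. A matrix $\alpha$ specifies which variables each factor reads. One choice of $\alpha$ gives trees and recovers their earlier method [2], which reconstructs synthetic latent trees very well. A second choice allows overlap and was introduced for data that are not tree-like.

This suggests that a tree representation should be adequate when the data really come from a tree. We show that it is not, and we determine the order of the loss. Overlap is needed even for tree data. The cause is bottom-up optimization: the same tree objective reaches the full total correlation when all layers are optimized jointly.

We know of no earlier bound on the fraction of total correlation that these objectives attain. Their connection to variational auto-encoders was developed in [3], and exact tightness of one-layer variational bounds was characterized in [4]. The closest technical work is by Jain, Koehler, Liu and Mossel [5]. Settling a conjecture from [6], they proved that bounded-memory message passing on a regular tree cannot reconstruct the root all the way to the Kesten–Stigum threshold. We borrow their idea of tracking second and fourth moments until a message is forced to look Gaussian. Their messages follow the generating tree. Here a representation may have any shape and any fan-in, and we must bound the sum of the contributions of all its factors.

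Sec. 1 gives background, Sec. 2 treats tree representations, and Sec. 3 treats overlap and joint optimization. Longer proofs are in the supplementary material.

## 1 Background

We follow the notation of [1] and measure information in nats. Total correlation is $TC(X)=\sum_iH(X_i)-H(X)$, and the part explained by $Y$ is
$$TC(X;Y)=TC(X)-TC(X|Y)=\sum_i I(X_i:Y)-I(X:Y).$$

A *representation* of $X$ consists of factors $Y_j$ that are conditionally independent given $X$. In a hierarchical representation, each layer is a representation of the layer below. The objective optimized in [1] for one layer is
$$\sum_j\Big(\sum_i\alpha_{i,j}I(Y_j:X_i)-I(Y_j:X)\Big),\qquad \alpha_{i,j}\in[0,1]. \tag{1}$$
There are two kinds of structure.

- In a *tree structure*, each $i$ has $\alpha_{i,j}=1$ for one $j$, its parent, and $\alpha_{i,j}=0$ otherwise.
- In an *overlapping structure*, $\alpha_{i,j}I(Y_j:X_i)\le I(Y_j:X_i|Y_{1:j-1})$ for all $i,j$.

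The *value* of a hierarchy is the sum of Eq. 1 over its layers. For both kinds of structure, the value is at most $TC(X)$ [1].

**Definition.** A *latent tree* is a finite tree with a uniform spin $Z_z\in\{\pm1\}$ at each vertex $z$. Spins propagate along the edges through independent binary symmetric channels, with correlation $\theta_e\in[0,1)$ across edge $e$. The observed variables $X_1,\dots,X_n$, $n\ge3$, are the spins at the leaves.

We need three known facts about this model. Let $z$ be a vertex and $A$ a set of leaves other than $z$. First, information is subadditive [6]:
$$I(Z_z:X_A)\le\sum_{i\in A}I(Z_z:X_i). \tag{2}$$

Next, keep each edge independently with probability $\theta_e^2$, and let $\pi(z,A)$ be the probability that $z$ remains connected to $A$. For every Markov chain $U\to Z_z\to X_A$, the Evans–Schulman bound [7, Thm. 5] gives
$$I(U:X_A)\le\pi(z,A)\,I(U:Z_z). \tag{3}$$

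Finally, let $\lambda(z,A)$ be the variance of the best linear predictor of $Z_z$ from $X_A$. Then
$$\tfrac14\pi(z,A)\le\tfrac12\lambda(z,A)\le I(Z_z:X_A)\le\pi(z,A)\log2. \tag{4}$$
The first inequality is Lyons's comparison of percolation with conductance [8]. Sec. A recalls the proof.

## 2 Tree Representations and Information

**Definition.** A *tree representation* is a hierarchical representation with a tree structure at every layer, in which each factor is a probabilistic function of its children only. Let $T_q(X)$ be the supremum of the values of all tree representations, of any depth and width, whose factors have at most $q$ states.

Bottom-up optimization with a tree structure produces only representations of this kind. Replacing $p(y_j|x)$ by the conditional law of $Y_j$ given its children preserves the positive terms of Eq. 1. It strictly lowers $I(Y_j:X)$ unless $Y_j$ already reads only its children. The fixed-point updates of [1] also have this form.

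The value of a tree representation is
$$V=\sum_v g_v,\qquad g_v=TC(Y_{\mathrm{ch}(v)};Y_v), \tag{5}$$
where $v$ ranges over factors and $\mathrm{ch}(v)$ is the set of children of $v$. Constant factors and factors with one child contribute zero. Variables can therefore be dropped or passed upward for free.

For $TC(X)>0$, put $\Lambda=\min\{n,\;6n/TC(X)\}$.

**Theorem 2.1.** *Lower Bound from One Layer.* Every latent tree has a one-layer binary tree representation with value at least $TC(X)/(5\log\Lambda)$.

*Proof.* Let $G$ be a set of at least two leaves. Grouping the branches at a centroid of $G$ gives a split $G=A\cup B$ with $|A|,|B|\le\frac23|G|$, and a hidden vertex $z$ that separates $A$ from $B$. Draw a factor $Y$ from the conditional law of $Z_z$ given $X_G$. By Eq. 2 and conditional independence,
$$TC(X_G;Y)\ge I(X_A:Z_z)+I(X_B:Z_z)-I(X_G:Z_z)=I(X_A:X_B).$$

Split the full set of leaves recursively in this way. The terms $I(X_A:X_B)$ sum to $TC(X)$, and each is at most $\log2$. Put $s=6n/TC(X)$. At most $3n/s$ of the split sets are larger than $s$, because the maximal sets of size at most $s$ below them are disjoint and larger than $s/3$. Hence the sets of size at most $\Lambda$ account for at least $TC(X)/2$.

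Sort these sets into classes according to $(3/2)^k<|G|\le(3/2)^{k+1}$, $k\ge1$. There are at most $\log_{3/2}\Lambda$ classes, and the sets within a class are disjoint. Use one factor for each set in the best class. ∎

Our main result is that neither depth nor shape improves this rate.

**Theorem 2.2.** *Upper Bound for All Tree Representations.* There is an absolute constant $C$ with the following property. For every $h\ge2$ and every multiple $n$ of $m=2^h$, some latent tree with $n$ leaves has $TC(X)\ge nm^{-120}/16$ and
$$T_q(X)\le\frac{Cq^8}{h}\,TC(X)\qquad\text{for all }q\ge2.$$

*Proof.* See Sec. B. ∎

In these examples $\log\Lambda=O(h)$, so Thm. 2.1 is sharp for every fixed $q$. Taking $n$ to be a large fixed power of $m$ gives $TC(X)\ge n^{0.99}$ with an explained fraction of $O(1/\log n)$. Taking $n\to\infty$ with $m$ fixed shows that the loss is not a finite-size effect. With $\tau$ nats of total correlation per variable, a tree may explain only order $\tau/\log(1/\tau)$ nats per variable.

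The examples spread weak correlations evenly over $h$ scales. A factor with many children then loses far more than it can gain, unless it nearly ignores all but $q$ of them. A tree of factors with few inputs and few states, in turn, forgets long sums at a polynomial rate. It can therefore collect only a bounded number of scales' worth of correlation.

Thm. 2.2 shows that a constant fraction requires $q=\Omega((\log n)^{1/8})$, although every true hidden variable is binary. A polylogarithmic number of states is also enough.

**Theorem 2.3.** *Polylogarithmically Many States Suffice.* For some $q=O(\log^4n)$, every latent tree satisfies $T_q(X)\ge TC(X)/34-O(1/n)$.

*Proof.* See Sec. C. ∎

## 3 Optimized Structures

### 3.1 Overlapping Factors

**Theorem 3.1.** *Overlap Removes the Logarithm.* For every latent tree and every $r\ge1$, some $r$-layer representation with overlapping structure and at most $n$ binary factors per layer has value at least
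$$\max\Big\{\frac16,\;1-\frac6{r+1}\Big\}\,TC(X).$$
With $r=n-1$, the value $TC(X)$ is attained.

*Proof.* See Sec. D. ∎

### 3.2 Joint Optimization

A tree structure also suffices if a factor may read variables other than its children. Doing so lowers the contribution of that factor's own layer, so bottom-up optimization never chooses it.

**Theorem 3.2.** *Joint Optimization Is Tight.* For every latent tree, some binary hierarchy of width at most $n$, with a tree structure at every layer, has value $TC(X)$.

*Proof.* Root the latent tree at a hidden vertex. Start with the leaves as the current layer, and choose a hidden vertex $z$ whose children all lie in it. The next layer copies the other variables and replaces these children by $Z_z$, drawn from its conditional law given the *whole* current layer. Only one factor is random, so this is a representation.

Make $Z_z$ the parent of its children, and each copy the parent of its original. Eq. 1 becomes
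$$\sum_{c\text{ child of }z} I(Z_c:Z_z)-I(Z_z:\text{current layer}).$$
Given $Z_z$, its children are independent of one another and of the rest of the layer. The expression therefore equals $TC(\text{current layer})-TC(\text{next layer})$. Repeat until only the root remains, and the sum telescopes. ∎

**Corollary 3.3.** Maximize Eq. 1 exactly, one layer at a time, with $n$ binary factors per layer. With tree structures, the worst-case ratio of the resulting value to the joint optimum on latent trees is $\Theta(1/\log n)$. With overlapping structures, the resulting value is always at least $TC(X)/6$.

The lower bounds hold because the first layer is optimal and later layers contribute nonnegative amounts. The upper bound combines Thms. 2.2 and 3.2. When $n$ is not a power of two, pad with independent leaves, which Sec. B.4 shows cannot increase the value.

## 4 Conclusions

A tree representation can miss almost all the total correlation of a latent tree, and the worst-case explained fraction has order exactly $1/\log n$. A constant fraction is restored by polylogarithmically many states, by overlap, or by joint optimization.

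These results concern population objectives. They do not say that the iterative algorithm of [1] finds the overlapping solutions, and they do not rule out recovery of the tree's topology. The hard examples are weakly correlated, and we have not optimized their exponents. The sharp dependence on $q$ and the case of asymmetric latent trees remain open.

---

# Supplementary Material

The letter $C$ denotes absolute constants that may change from line to line.

## A Derivation of Eq. 4

The last inequality is Eq. 3 with $U=Z_z$. The middle one follows from Pinsker's inequality, since
$$I(Z_z:X_A)\ge\tfrac12\mathbb E[\mathbb E(Z_z|X_A)^2]\ge\lambda/2.$$

For the first, we follow [9]. The function $\psi(\lambda)=1-e^{-2\lambda/(1-\lambda)}$ is concave on $[0,1]$, with $\psi(0)=0$ and $\psi'(0)=2$. Root the tree at $z$ and prove $\pi\le\psi(\lambda)$ from the leaves upward.

- At a leaf, $\pi=\lambda\in\{0,1\}$.
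- Crossing an edge multiplies both $\pi$ and $\lambda$ by $\theta_e^2$. Concavity preserves the inequality.
- Joining branches at a vertex multiplies their values of $1-\pi$. It adds their values of $\lambda/(1-\lambda)$, because the residuals of different branches after regression on that vertex's spin are uncorrelated. The inequality is again preserved.

Thus $\pi\le\psi(\lambda)\le2\lambda$. ∎

## B Proof of Theorem 2.2

### B.1 The Example

Put
$$\epsilon=m^{-60},\qquad L=m^4,\qquad\delta=(Lm)^2\epsilon.$$
A *block* is a complete binary tree of height $h$. Each edge has correlation $2^{-1/4}$, multiplied by a further $\sqrt\epsilon$ on the edges ending in leaves. Take $n/m$ blocks, joined by edges with $\theta_e=0$.

Write $\mathrm{Cov}(X)=I+R$. If the lowest common ancestor of $i\ne j$ within a block has height $k$, then $R_{ij}=\epsilon2^{-k/2}$. Each $i$ has $2^{k-1}$ such partners, and all other entries of $R$ vanish. Summing a row gives $\|R\|\le2\epsilon\sqrt m$, so $\mathrm{Cov}(X)\preceq2I$. Separating the entries with $2^k\le D$ from the others gives, for any $D\ge1$,
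$$\sum_{i,j}|u_i|R_{ij}|w_j|\le2\epsilon\sqrt D\,\|u\|_2\|w\|_2+\frac{\epsilon}{\sqrt D}\|u\|_1\|w\|_1. \tag{6}$$

A product of $k$ distinct leaves has mean zero for odd $k$, and mean at most $\epsilon^{k/2}$ in absolute value for even $k$. Hence, whenever $|A|^2\epsilon\le1$,
$$2^{|A|}p(x_A)=1+\tfrac12x_A^\top Rx_A+O(|A|^4\epsilon^2). \tag{7}$$

Apply Eq. 4 to $TC(X)=\sum_iI(X_i:X_{1:i-1})$, using $\lambda\ge\frac12\sum_{j<i}R_{ij}^2$. In the other direction, bound the total correlation of each block by its $\chi^2$ divergence from the uniform law. This gives
$$n\epsilon^2h/16\le TC(X)\le Cnm^3\epsilon^2. \tag{8}$$

It remains to prove $V\le Cq^8n\epsilon^2$ for every tree representation. We may assume that $h$ is large and $q\le h$, since otherwise the theorem follows from $V\le TC(X)$.

### B.2 A Single Latent Factor

Let $A_0,\dots,A_t$ be disjoint sets of leaves with $|A_1\cup\dots\cup A_t|\le2L$. The set $A_0$ may be arbitrarily large. Let $U_s$ be a finite-valued probabilistic function of $X_{A_s}$, with independent noise for each $s$.

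A *profile* is a vector $u$ of the form
$$u_i=\mathbb E[X_i\varphi_s(U_s)]\quad(i\in A_s),\qquad\text{where }\sum_s\mathbb E\varphi_s^2\le1.$$
Every profile has $\|u\|_2^2\le2$. Let $R^\circ$ retain only the entries of $R$ that join two different sets $A_s$. Let $\rho$ be the maximum of $u^\top R^\circ w$ over profiles $u,w$.

**Lemma B.1.** Every variable $Y$ with at most $q$ states satisfies
$$TC(U;Y)\le Cq(\rho^2+\epsilon^2).$$
In particular, $TC(U;Y)\le Cqm\epsilon^2$.

*Proof.* We construct a law $p'$ close to $p$ under which the mixture model defined by $Y$ gains nothing.

*Expansion.* Keep only the coordinates in blocks that meet $A_1\cup\dots\cup A_t$. There are at most $2Lm$ of them, and $R^\circ$ vanishes elsewhere. On these coordinates, let $\xi$ concatenate the vectors $\xi_s=\mathbb E[X_{A_s}|U_s]$. Let $\mu(u)=\prod_sp(u_s)$, and let $J$ be the block-diagonal covariance of $\xi$ under $\mu$. Then $\rho=\|J^{1/2}R^\circ J^{1/2}\|$.

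By Eq. 7, the joint law of the $X_{A_s}$ has density $1+\frac12x^\top R^\circ x+O(\delta^2)$ relative to the product of their laws. Taking conditional expectations under that product gives
$$p(u)/\mu(u)=1+\tfrac12\xi^\top R^\circ\xi+O(\delta^2).$$

Put $Q(u)=\sum_yp(y)\prod_sp(u_s|y)$. For every law $p'\ge\mu/2$, two applications of Jensen's inequality give
$$TC(U;Y)=\mathbb E\log\frac{p(y)\prod_sp(u_s|y)}{\mu(u)p(y|u)}\le\mathbb E_p\log\frac Q\mu\le D_{KL}(p\|p')+\log\mathbb E_Q\frac{p'}\mu. \tag{9}$$

*Rank bound.* Let $M$ be $\mathbb E_Q\,\xi\xi^\top$ with its diagonal blocks, indexed by $s$, set to zero. Its remaining blocks agree with those of $\mathbb E[\mathbb E(\xi|Y)\mathbb E(\xi|Y)^\top]$, which has rank at most $q$. Define
$$K=(J+I/m)^{1/2},\qquad\hat M=K^{-1}MK^{-1},\qquad\hat R=KR^\circ K.$$
Since $\|K-J^{1/2}\|\le m^{-1/2}$ and $\|R^\circ\|\le2\epsilon\sqrt m$, we have $\|\hat R\|\le\rho+C\epsilon$.

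Choose a uniformly random set $\Gamma$ of indices $s$. Let $\hat M_\Gamma$ retain the rows in $\Gamma$ and the columns outside $\Gamma$. It has rank at most $q$. Moreover, $\hat M=4\mathbb E\hat M_\Gamma$ and $\mathbb E\|\hat M_\Gamma\|_F^2=\|\hat M\|_F^2/4$. Therefore
$$|\langle\hat R,\hat M\rangle|\le2\sqrt q\,\|\hat R\|\,\|\hat M\|_F.$$

*Choice of $p'$.* Let $S$ be the Frobenius projection of $\hat R$ onto the span of $\hat M$, so that $\|S\|_F\le2\sqrt q\|\hat R\|$. Put $\phi=\frac12\xi^\top K^{-1}SK^{-1}\xi$.

Under $\mu$, the blocks of $K^{-1}\xi$ are independent and centered, with covariance at most $I$. The diagonal blocks of $S$ vanish. Hence
$$\mathbb E_\mu\phi=0,\qquad\mathbb E_\mu\phi^2\le2q\|\hat R\|^2,\qquad|\phi|\le Lm^2\|S\|_F\le\tfrac14.$$
So $p'=\mu\,(1+\frac12\xi^\top R^\circ\xi-\phi)$ is a probability law with $p'\ge\mu/2$.

By the choice of $S$, we have $\mathbb E_Q\phi=\frac12\langle R^\circ,M\rangle$. The last term of Eq. 9 is therefore zero. Finally,
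$$D_{KL}(p\|p')\le\sum_u\frac{(p-p')^2}{p'}\le8q\|\hat R\|^2+O(\delta^4),$$
and $\delta^4\le\epsilon^2$. The second claim follows from $\rho\le4\epsilon\sqrt m$. ∎

### B.3 Multiple Latent Factors

The next lemma shows that a factor which leaves independent inputs nearly independent can use only a few of them.

**Lemma B.2.** Let $U_1,\dots,U_d,Y$ have at most $q$ states each, with the $U_s$ independent under $\tilde p$. Suppose $\tilde p$ is within total variation $\zeta\le1$ of a law $Q$ under which the $U_s$ are conditionally independent given $Y$. Then, for some set $K$ of at most $q$ indices, $\tilde p$ is within $Cdq^{3/2}\sqrt\zeta$ of $\tilde p(u)\tilde p(y|u_K)$.

*Proof.* For each $s$, choose an event $E_s$ determined by $U_s$ that maximizes $\beta_s^2=\mathrm{Var}_Q\,Q(E_s|Y)$. For $s\ne s'$, the covariance of $Q(E_s|Y)$ and $Q(E_{s'}|Y)$ equals $\mathrm{Cov}_Q(1_{E_s},1_{E_{s'}})$. Its absolute value is at most $3\zeta$.

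Let $K=\{s:\beta_s^2>3q\zeta\}$. Any $q$ indices in $K$ would give a strictly diagonally dominant covariance matrix, of rank $q$. Centered functions of $Y$ span at most $q-1$ dimensions, so $|K|<q$.

For $s\notin K$, the mean total variation between $Q(u_s|Y)$ and $Q(u_s)$ is at most $q\beta_s$. Thus $Q$ is within $dq\sqrt{3q\zeta}$ of $Q(u_K,y)\prod_{s\notin K}Q(u_s)$. That law is within $(d+1)\zeta$ of $\tilde p(u_K,y)\prod_{s\notin K}\tilde p(u_s)$, which equals $\tilde p(u)\tilde p(y|u_K)$. ∎

A *circuit* is a rooted tree of gates. Each gate has private randomness, at most $q$ inputs, and at most $q$ output values. The following lemma adapts the moment argument of [5] to circuits of arbitrary shape.

**Lemma B.3.** Let $\gamma=c/(q^2\log q)$, for a small absolute constant $c>0$. Suppose a circuit with output $Y$ reads each of $s$ independent uniform signs once, and let $S$ be their sum. Then
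$$\mathbb E[\mathbb E(S|Y)^2]\le2s^{1-\gamma}.$$

*Proof.* Take $N=(C_0q)^{10}$ with $C_0$ large, and choose $c$ so that
$$(qN+1)^\gamma\le1+\frac1{32q^2}.$$
Put $b(s)=2s^{1-\gamma}$ and $\xi=\mathbb E(S|Y)$. We prove by induction on $s$ that
$$\mathbb E\xi^2\le b(s),\qquad\mathbb E\xi^4\le4b(s)^2.$$
For $s\le N$, this follows from $\mathbb ES^2=s\le b(s)$ and $\mathbb ES^4\le3s^2$.

*Cutting the circuit.* Let $s>N$. Move upward through the circuit, counting the signs still attached below each gate. Whenever the count exceeds $s/N$, cut all input wires of that gate. This creates at most $qN+1$ pieces, with $s_t\le s/N$ signs in piece $t$.

Order the pieces from bottom to top. Let $S_t$ be the sum of the signs in piece $t$, and let $\mathcal F_t$ be generated by the outputs of the first $t$ pieces. Given $\mathcal F_{t-1}$, piece $t$ is a circuit on fresh signs. So $\xi_t=\mathbb E(S_t|\mathcal F_t)$ is a martingale difference. By induction, its conditional second and fourth moments are at most $b_t=b(s_t)$ and $4b_t^2$. Later outputs are conditionally independent of $S_t$ given $\mathcal F_t$, so $\xi=\mathbb E(\sum_t\xi_t|Y)$.

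Add to $\xi_t$ a fresh Gaussian, scaled so that the resulting increment $\eta_t$ has conditional variance exactly $b_t$. Its conditional fourth moment is at most $7b_t^2$. Put $M_t=\sum_{k\le t}\eta_k$, let $M$ be the full sum, and let $B=\sum_tb_t$. Then $\xi=\mathbb E(M|Y)$, and concavity of $b$ gives
$$b(s)\le B\le\Big(1+\frac1{32q^2}\Big)b(s),\qquad b_t\le B/\sqrt N.$$

*Fourth moment.* Expanding one increment at a time,
$$\mathbb E\xi^4\le\mathbb EM^4=\sum_t\mathbb E\big[6b_tM_{t-1}^2+4M_{t-1}\eta_t^3+\eta_t^4\big]\le(3+CN^{-1/4})B^2\le4b(s)^2.$$

*Second moment.* For a martingale whose conditional variances sum to the constant $B$, the Heyde–Brown theorem [10] bounds the Kolmogorov distance from $M/\sqrt B$ to a standard Gaussian by $C(\sum_t\mathbb E\eta_t^4/B^2)^{1/5}$. Here this is at most $CN^{-1/10}\le1/(8q)$.

Every interval of radius $\sqrt B/(4q)$ therefore contains $M$ with probability at most $1/(2q)$. Since $\xi$ takes at most $q$ values, $\mathbb E(M-\xi)^2\ge B/(32q^2)$. Hence
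$$\mathbb E\xi^2=B-\mathbb E(M-\xi)^2\le b(s).\qquad∎$$

### B.4 Summing over the Hierarchy

View the representation as a forest whose leaves are the $X_i$. A subtree that is independent of all the other inputs, and whose own inputs are independent, contributes nothing positive. Absorbing it into its parent's noise does not decrease the parent's contribution, because $I(U,U':Y)\ge I(U:Y)+I(U':Y)$ for independent $U,U'$. In particular, we may assume that every node has observed leaves below it.

Assume $V\ge0$, and put $\kappa_v=TC(Y_{\mathrm{ch}(v)}|Y_v)$. Data processing and telescoping give $\sum_vTC(Y_{\mathrm{ch}(v)})\le TC(X)$. By Eq. 5,
$$\sum_v\kappa_v\le TC(X). \tag{10}$$

Let $n_v$ be the number of leaves below $v$. At each factor, call one largest child *heavy* and the others *light*. A node is *big* if $n_v>L$, and *small* otherwise. A factor is *wide* if its light children have more than $L$ leaves in total, and *narrow* otherwise.

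There are at most $n/L$ minimal big nodes. Following heavy children downward shows that there are also at most $n/L$ big light children. Small children of big nodes have disjoint leaf sets. Consequently, there are at most $2n/L$ wide factors.

**Wide factors.** Divide the children of a wide factor $v$ into groups. The group $G_0$ is the heavy child, and each big light child is a group by itself. Pack the other children into groups with at most $2L$ leaves, all but one having more than $L$. Treating $Y_{G_{<k}}$ as one variable, we have the telescoping identity
$$g_v=\sum_{k\ge1}TC\big(Y_{G_{<k}},(Y_c)_{c\in G_k};Y_v\big).$$

A packed group contributes at most $Cqm\epsilon^2$, by Lemma B.1.

A big light child $c$ contributes at most $I(Y_{G_{<k}}:Y_c)$. Bounding mutual information by $\chi^2$ divergence, this is at most $q$ times the squared maximal correlation between the leaves below $c$ and all other leaves. For independent blocks, the maximal correlation is the largest of its values on single blocks [11]. By Eq. 7 it is $O(m^2\epsilon)$.

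There are $O(n/L)$ groups in total. Wide factors thus contribute at most $Cqm^4\epsilon^2n/L=Cqn\epsilon^2$.

**Dividing the narrow factors into pieces.** The big narrow factors form runs along paths of heavy children. Each maximal run ends at a minimal big node or just above a wide factor, so there are $O(n/L)$ runs. Cut each run into segments whose light children have at most $2L$ leaves in total, all but one segment having more than $L$.

A *long piece* consists of a segment and the subtrees of its light children. Its inputs are a set $A$ of at most $2L$ leaves and one further variable $W$, the heavy child of the segment's lowest node. There are $O(n/L)$ long pieces.

The remaining narrow factors form disjoint complete subtrees with at most $L$ leaves each. We call these pieces too, with leaf set $A$ and no $W$. In any piece, the factors with at least two children have total fan-in at most $4L$.

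Call a piece *bad* if one of its factors has $\kappa_v>\epsilon$, and *good* otherwise. By Eqs. 8 and 10, there are at most $Cnm^3\epsilon$ bad pieces. By Lemma B.1, they contribute at most
$$Cnm^3\epsilon\cdot Lqm\epsilon^2\le Cqn\epsilon^2.$$

**Good pieces forget long sums.** We use a stability fact. If $|S|\le a$, then
$$\mathbb E[\mathbb E(S|Y)^2]=\max_{|\varphi|\le a}\mathbb E[2\varphi(Y)S-\varphi(Y)^2]. \tag{11}$$
Changing the joint law by total variation $\zeta$ therefore changes this quantity by at most $6a^2\zeta$.

Fix a good piece. Define $\tilde p$ by replacing $X_A$ with fresh independent uniform signs, keeping the other leaves and all gates. By Eq. 7, $\tilde p$ is within $O(\delta)$ of $p$. Under $\tilde p$, the children of each factor in the piece are independent. By Pinsker's inequality, Lemma B.2 applies to each of these factors with $\zeta=O(\sqrt\epsilon)$.

Replace each factor that has several children by the gate with at most $q$ inputs supplied by that lemma. Coupling the two systems until their first disagreement shows that the resulting law is within
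$$CLq^{3/2}\epsilon^{1/4}=Cq^{3/2}m^{-11}$$
of $p$.

Let $c$ be a node of the piece, and let $B\subseteq A$ be a nonempty set of leaves below $c$. Apply Lemma B.3 to any signed sum of $X_B$, treating $W$ and the other leaves as private randomness. Returning to $p$ through Eq. 11 costs at most $CL^2q^{3/2}m^{-11}\le1$. By Cauchy–Schwarz, every function $\varphi$ satisfies
$$\sum_{i\in B}\big|\mathbb E[X_i\varphi(Y_c)]\big|\le\sqrt3\,|B|^{(1-\gamma)/2}\,(\mathbb E\varphi^2)^{1/2}. \tag{12}$$

**Contributions of good pieces.** Let $v$ be a factor in a good piece with at least two children. Apply Lemma B.1 with its heavy child as $U_0$, and put
$$D_v=\sum_{c\text{ light child of }v}n_c^{1-\gamma}\ge1.$$

Split each profile as $u=u^{\rm light}+u^{\rm in}+u^{\rm out}$. The first part is supported below the light children. The second is supported on the leaves of $A$ below the heavy child. The third is supported below $W$. By Eq. 12 and Cauchy–Schwarz, $\|u^{\rm light}\|_1\le\sqrt{3D_v}$.

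Up to exchanging $u$ and $w$, the form $u^\top R^\circ w$ has three kinds of terms.

1. *Light with light.* Eq. 6 with $D=D_v$ bounds this term by $C\epsilon\sqrt{D_v}$.

2. *Light with in.* Applying Eq. 12 at each height gives
$$|(Rw^{\rm in})_i|\le\sum_{k\ge1}\epsilon2^{-k/2}\sqrt3\,2^{k(1-\gamma)/2}\le C\epsilon/\gamma.$$
This term is therefore at most $C\epsilon\sqrt{D_v}/\gamma$.

3. *Light with out.* This term occurs only when $v$ lies on the segment of a long piece. For $i\in A$, put $\ell_i=\sum_{j\text{ below }W}R_{ij}X_j$, so that $|\ell_i|\le2\epsilon\sqrt m$. Under $\tilde p$, the heavy child of $v$ is a function of $W$ and independent noise. Data processing and Eq. 11 give
$$(Rw^{\rm out})_i^2\le a_i:=\mathbb E[\mathbb E(\ell_i|W)^2]+Cm\epsilon^2\delta.$$
The covariance of $\mathbb E(X|W)$ has rank at most $q$ and norm at most $2$. Hence $\sum_{i\in A}a_i\le Cqm\epsilon^2$. The square of this term is at most $2\sum_ia_i$, summed over the leaves below the light children of $v$. These sets of leaves are disjoint along the segment.

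By Lemma B.1, the good pieces contribute at most
$$\frac{Cq\epsilon^2}{\gamma^2}\sum_vD_v+Cq^2m\epsilon^2\,\frac nL.$$

The parent of a light node has at least twice as many leaves as that node. Light nodes with $2^k\le n_c<2^{k+1}$ therefore have disjoint leaf sets, and
$$\sum_vD_v\le\sum_{k\ge0}n2^{-k\gamma}\le Cn/\gamma.$$

Adding all contributions gives $V\le Cq\gamma^{-3}n\epsilon^2\le Cq^8n\epsilon^2$. Eq. 8 completes the proof. ∎

## C Proof of Theorem 2.3

We pass rounded linear predictors up a balanced decomposition of the latent tree.

**Decomposition.** Suppress hidden vertices of degree two, leaving $O(n)$ edges. Every tree has a *top tree* [12]: a binary merging scheme, starting from single edges, with $D=O(\log n)$ levels. Each cluster in it is a connected subtree with at most two boundary vertices, and two clusters that merge share exactly one vertex.

Let $A_c$ be the set of observed leaves in cluster $c$. Then
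$$TC(X)=\sum_{\text{merges }(c,c')}I(X_{A_c}:X_{A_{c'}}). \tag{13}$$

Let $\mathcal K_c$ be the cone of statistics $\ell=w^\top X_{A_c}$ such that $w\ge0$ and $\mathbb E[X_{A_c}\ell]$ lies in the span of the vectors $\mathbb E[X_{A_c}Z_b]$, for boundary vertices $b$ of $c$. These cones have three properties.

- Each is pointed and has dimension at most two. It is therefore generated by at most two linearly independent statistics $G_{c,a}$, which we normalize to variance one.
- $\mathcal K_c$ contains the best linear predictor of each boundary spin from $X_{A_c}$. The span condition is the normal equation. The weights are nonnegative because the inverse covariance of all spins has nonpositive off-diagonal entries, and Schur complements preserve this property.
- Restricting a statistic in a parent's cone to the leaves of a child $c$ gives an element of $\mathcal K_c$. Indeed, every spin outside $c$ is correlated with $X_{A_c}$ through a single boundary vertex of $c$.

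**Rounding.** Each generator of a parent is thus a nonnegative combination of its children's generators. Compute these combinations from the bottom up. After each step, round randomly and without bias to the grid $D^{-1/2}\mathbb Z$. Let $U_c$ consist of the rounded generators of $c$.

Fix $\ell\in\mathcal K_c$, and let $\hat\ell$ be the corresponding combination of rounded generators. Then $\hat\ell-\ell=\sum_{u,a}\beta_{u,a}\eta_{u,a}$, summed over the subclusters $u$ of $c$. Here $\eta_{u,a}$ is a rounding error, and $\beta_{u,a}\ge0$ is the coefficient of $G_{u,a}$ in the restriction of $\ell$ to $u$.

All generators are nonnegatively correlated, so $\sum\beta_{u,a}^2\le\mathrm{Var}(\ell)$ on each level. Given all the spins, the rounding errors are martingale differences bounded by $D^{-1/2}$. Hence
$$\mathbb E[\hat\ell-\ell\mid\text{spins}]=0,\qquad\mathbb E(\hat\ell-\ell)^2\le\mathrm{Var}(\ell). \tag{14}$$

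**Value.** At each merge, use one factor that stores the pair $(U_c,U_{c'})$. It contributes $I(U_c:U_{c'})$. Follow it with a one-child factor that computes the parent's rounded generators.

Let $z$ be the shared vertex, and put $m_c=\mathbb E(Z_z|U_c)$. Apply Eq. 14 to the best linear predictor of $Z_z$, whose variance is $\lambda=\lambda(z,A_c)$. This gives $\mathbb E[\hat\ell Z_z]=\lambda$ and $\mathbb E\hat\ell^2\le2\lambda$. By Cauchy–Schwarz and Eq. 4,
$$\mathbb Em_c^2\ge\lambda/2\ge\pi(z,A_c)/4.$$

The variables $U_c$ and $U_{c'}$ are conditionally independent given $Z_z$. Their joint density relative to the product of their laws is therefore $1+m_cm_{c'}$. Since $(1+t)\log(1+t)\ge t+t^2/3$ on $[-1,1]$,
$$I(U_c:U_{c'})\ge\frac{\pi(z,A_c)\,\pi(z,A_{c'})}{48}\ge\frac{I(X_{A_c}:X_{A_{c'}})}{48\log2}.$$
The last step uses Eq. 3 twice. By Eq. 13, the value is at least $TC(X)/34$.

**Number of states.** Newman's inequality [13] states that a nonnegative combination $G$ of spins in a zero-field ferromagnetic Ising model satisfies $\mathbb Ee^{tG}\le e^{t^2\mathrm{Var}(G)/2}$. Combine it with Azuma's inequality for the rounding errors. With probability at least $1-n^{-3}$, all rounded generators lie within $C\sqrt{\log n}$ of zero.

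Clip them to this range. Each generator then has $O(\log n)$ values, and each stored pair has $O(\log^4n)$ states. The unclipped variables take only polynomially many values. By continuity of entropy, clipping changes each of the $O(n)$ contributions by $O(n^{-3}\log n)$. ∎

## D Proof of Theorem 3.1

We first show that conditioning cannot increase the information between two leaves. This keeps the weights $\alpha$ in $[0,1]$. An analogous inequality for covariances is proved in [14].

**Lemma D.1.** For distinct leaves $i,j$ and any set $B$ of other leaves, $I(X_i:X_j|X_B)\le I(X_i:X_j)$.

*Proof.* Condition on $X_B=x_B$ and sum out the spins off the path from $i$ to $j$. This leaves an Ising chain with couplings $J_e=\operatorname{artanh}\theta_e$ and finite external fields. Summing out a spin with field $a$ between couplings $J_1,J_2\ge0$ produces a coupling $J$ with
$$e^{4J}=\frac{\cosh2a+\cosh2(J_1+J_2)}{\cosh2a+\cosh2(J_1-J_2)}.$$
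This is largest at $a=0$, so $0\le\tanh J\le\tanh J_1\tanh J_2$. The conditional coupling of $X_i,X_j$ is therefore at most their unconditional coupling $J_0$.

Now fix the conditional marginals, and raise the covariance $c$ from zero along $p_c(a,b)=p(a)p(b)+abc/4$. The coupling is $J=\frac14\sum_{a,b}ab\log p_c(a,b)$, and
$$\frac{dI}{dc}=J,\qquad\frac{dJ}{dc}=\frac1{16}\sum_{a,b}\frac1{p_c(a,b)}.$$
Put $s=\sqrt{p_{++}p_{--}}$ and $t=\sqrt{p_{+-}p_{-+}}$. Then $s/t=e^{2J}$ and $2(s+t)\le1$, so
$$\sum_{a,b}\frac1{p_c(a,b)}\ge4(s+t)\Big(\frac1s+\frac1t\Big)=16\cosh^2J.$$
Equality holds for uniform marginals. The conditional information is thus at most $\int_0^{J_0}J\cosh^{-2}J\,dJ$, which equals $I(X_i:X_j)$. ∎

**Layers of copies.** Let a layer $X_S$ be followed by a copy of $X_{S'}$, where $S'\subseteq S$. Set
$$\alpha_{i,j}=\frac{I(X_j:X_i\mid X_k,\ k\in S',\ k<j)}{I(X_j:X_i)},$$
with $0/0=0$. These weights lie in $[0,1]$. This is immediate if $i=j$ or $X_i$ is among the conditioning variables, and otherwise it follows from Lemma D.1. They satisfy the overlap constraint with equality. By the chain rule, Eq. 1 equals
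$$\sum_{i\in S\setminus S'}I(X_i:X_{S'}).$$
Dropping one leaf per layer gives the value $TC(X)$ after $n-1$ layers.

**Random layers.** We use the Riemann-sum argument from analyses of masked diffusion [15, 16]. Percolation turns its additive error into a relative one.

Let $f(t)=\sum_i\mathbb E\,I(X_i:X_{S})$, where $S$ contains each leaf other than $i$ independently with probability $t$. The function $f$ is nondecreasing, and $f(0)=0$. The chain rule in a uniformly random order gives $\int_0^1f=TC(X)$.

Give each leaf an independent uniform lifetime in $\{0,\dots,r\}$. Let layer $k$ copy the leaves whose lifetime is at least $k$. The expected value of this hierarchy is
$$\frac1{r+1}\sum_{k=0}^rf\Big(\frac k{r+1}\Big)\ge TC(X)-\frac{f(1)}{r+1}. \tag{15}$$

In the percolation of Sec. 1, consider the clusters that contain observed leaves. Write $s$ for the number of observed leaves in a cluster, and put $\mathcal N=\mathbb E\sum(s-1)$. Since $\sum_i\pi(i,\{1,\dots,i-1\})=\mathcal N$, Eq. 4 gives
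$$\mathcal N/4\le TC(X)\le\mathcal N\log2.$$
It also gives
$$f(1)\le(\log2)\,\mathbb E\sum s\,\mathbb I[s\ge2]\le2\mathcal N\log2\le6\,TC(X).$$
Substituting into Eq. 15 proves the bound $1-6/(r+1)$.

For $r=1$, the expected value is
$$\tfrac12f(\tfrac12)\ge\tfrac18\,\mathbb E\sum s(1-2^{1-s})\ge\frac{\mathcal N}8\ge\frac{TC(X)}6.$$
Appending constant layers extends this bound to every $r$. In each case, some fixed choice of lifetimes attains at least the expected value. ∎
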